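\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\EE}{\mathbf{E}}
\DeclareMathOperator{\Dom}{Dom}

\begin{document}

\title{Approximate controllability of the Schr\"odinger equation with a polarizability term beyond the weak-coupling exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quantum systems with a dipolar and a polarizability term, driven by a field that takes only two values. The free Hamiltonian $H_0$ is positive with compact resolvent. For systems that are weakly coupled of order $k$ and have a non-resonant chain of connectedness, we prove simultaneous approximate controllability in the domain of $H_0^r$ for every $r\le (k+1)/2$. The range known for two-valued controls was $r<k/2$. For bounded control potentials we show, with no weak coupling and no condition on the spectral gaps, that simultaneous approximate controllability in the Hilbert norm implies the same property in the graph norm of $H_0$, and in every Sobolev norm strictly below the regularity threshold of the dynamics. If the potentials are also bounded on the domain of $H_0^{k/2}$, the exponent $k/2+1$ is attained, and an example shows that it cannot be improved in that class.
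\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}

\subsection{Control of quantum systems}

A particle on a Riemannian manifold $\Omega$, exposed to an electric field of intensity $u(t)$, is commonly modeled by
\begin{equation}\label{eq:schrod}
\ii\,\partial_t\psi=(-\Delta+V(x))\psi+u(t)W_1(x)\psi+u(t)^2W_2(x)\psi .
\end{equation}
The potential $W_1$ accounts for the permanent dipole and $W_2$ for the dipole induced by the field. We ask in which Sobolev norms \eqref{eq:schrod} can be approximately controlled when the field can only be switched on and off.

For controls with a continuum of values, higher norms have been treated by Lyapunov methods, in \cite{Ner} for $W_2=0$ and in \cite{Mor,MN} with the polarizability term. The geometric methods of \cite{CMSB,BCCS} were carried over to higher norms in \cite{weak,BCS}, for bilinear systems that are \emph{weakly coupled} of some order $k$. Measure regularity by the domains of the powers $H_0^r$ of the free Hamiltonian. Then these two works stay within $r\le k/2$, because they rest on an energy estimate in terms of $\|u\|_{L^1}$. Estimates in terms of the total variation of $u$ give the range $r<k/2+1$ for bilinear systems with non-degenerate transitions \cite[Appendix B]{regular}.

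Less is known for controls with values in $\{0,\delta\}$. Boussa\"id, Caponigro and Chambrion \cite[Theorem 2]{source} proved simultaneous approximate controllability for $r<k/2$ and almost every $\delta$. They assume weak coupling of order $k\ge1$ and a strongly non-degenerate chain of connectedness. Later they obtained exact controllability in finite dimensional projections, for bounded potentials under a Lie--Galerkin condition \cite{proj}. Lonigro \cite{Lon} characterized controllability in the Hilbert norm for rank-one control operators. Total variation estimates are of little help in this setting: the variation of a two-valued control is proportional to its number of switchings, which grows without bound in the known constructions as the precision increases.

In this paper we go past the exponent $k/2$ with two-valued controls. Under hypotheses weaker than those of \cite[Theorem 2]{source} we reach $r=(k+1)/2$, which is one more derivative in \eqref{eq:schrod}. For bounded potentials we show that controllability in the Hilbert norm propagates to higher norms by itself. In particular, potentials that are merely bounded and measurable allow control in $H^2$ as soon as they allow it in $L^2$.

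We do not look for an energy estimate valid for all controls. We apply short pulses at random times and estimate the energy in mean square, so that the high frequency errors add up as orthogonal vectors. Several ingredients are borrowed. The selection of one spectral gap by averaging along the free evolution comes from \cite{CMSB,BCCS}. Random product formulas and their analysis by martingales were developed for matrices in \cite{Cam,CHKT}. Nested group commutators are used as in the Solovay--Kitaev algorithm \cite{DN}. The new points are the estimates, in Lemmas \ref{lem:pulse} and \ref{lem:comm}, that make these tools work in norms where the control operator may be unbounded and the eigenstates may lie outside its domain.

\subsection{Framework and notations}

Let $\cH$ be a separable infinite dimensional complex Hilbert space, with a product that is linear in its second argument. We consider
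\begin{equation}\label{eq:main}
\frac{\dd\psi}{\dd t}=\big(A+u(t)B+u(t)^2C\big)\psi,\qquad u(t)\in\{0,\delta\},
\end{equation}
where $\delta\neq0$ is fixed, and we set
\[
H_0=\ii A,\qquad G=\delta B+\delta^2C,\qquad W=\ii G,\qquad H_1=H_0+W .
\]
The following is assumed throughout.

\begin{assumption}\label{ass}
\begin{enumerate}
\item $H_0$ is self-adjoint and has an orthonormal basis of eigenvectors $(\phi_j)_{j\ge1}$, with eigenvalues $1\le\lambda_1\le\lambda_2\le\cdots$ tending to infinity.
\item $H_1$ is self-adjoint with domain $\Dom(H_0)$.
\end{enumerate}
\end{assumption}

The case $\lambda_1>0$ reduces to $\lambda_1\ge1$ by a change of the time unit. A \emph{propagator} is a finite product of operators $e^{-\ii tH_0}$ and $e^{-\ii tH_1}$ with $t\ge0$. Equivalently, it is the evolution operator $\Upsilon^u_T$ of \eqref{eq:main} for a piecewise constant $u:[0,T]\to\{0,\delta\}$.

For $r\ge0$ let $X_r=\Dom(H_0^r)$, with product $\langle\psi,\chi\rangle_r=\langle H_0^r\psi,H_0^r\chi\rangle$ and norm $\|\cdot\|_r$. For \eqref{eq:schrod} on a closed manifold with smooth $V$, this is the space $H^{2r}$. We write $\cF$ for the linear span of the $\phi_j$, and $P_\lambda$ for the orthogonal projection onto $\ker(H_0-\lambda)$, which is zero if $\lambda$ is not an eigenvalue. We set $g_{jl}=\langle\phi_j,G\phi_l\rangle$. The notation $a\lesssim b$ means $a\le cb$ for a constant $c$.

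Let $Y_r=\Dom(|H_1|^r)$. We call $r$ \emph{admissible} if $Y_r=X_r$. The two graph norms are then equivalent, by the closed graph theorem, so $e^{-\ii tH_1}$ is a uniformly bounded, strongly continuous group on $X_r$. The exponent $1$ is admissible. By interpolation, every nonnegative exponent below an admissible one is admissible. The \emph{regularity threshold} of \eqref{eq:main} is
\[
r^*=\sup\{r : r\text{ is admissible}\}\in[1,+\infty].
\]

\begin{definition}
System \eqref{eq:main} is \emph{$r$-controllable} if the following holds. For every $N$, every $\varepsilon>0$, and all families $(\psi_j)_{j\le N}$ and $(\chi_j)_{j\le N}$ in $X_r$ that are orthonormal in $\cH$, there is a propagator $\Upsilon$ with $\|\Upsilon\psi_j-\chi_j\|_r<\varepsilon$ for all $j\le N$.
\end{definition}

Thus $0$-controllability means that the propagators are strongly dense in the unitary group of $\cH$. It is a necessary condition for $r$-controllability, whatever $r$.

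\begin{definition}
Let $k>0$. System \eqref{eq:main} is \emph{$k$-weakly coupled} if $|\Re\langle H_0^k\phi,G\phi\rangle|\lesssim\|\phi\|_{k/2}^2$ for $\phi\in\cF$.
\end{definition}

\begin{definition}
A set $S$ of pairs of positive integers is a \emph{non-resonant chain of connectedness} if it is the edge set of a connected graph on $\{1,2,\dots\}$ and every $(p,q)\in S$ satisfies the following: $\lambda_p\ne\lambda_q$, $g_{pq}\ne0$, and $g_{mn}=0$ whenever $|\lambda_m-\lambda_n|=|\lambda_p-\lambda_q|$ and $\{m,n\}\ne\{p,q\}$.
\end{definition}

\subsection{Main results}

\begin{thm}\label{thm:weak}
Let \eqref{eq:main} satisfy Assumption \ref{ass}, be $k$-weakly coupled for some $k>0$, and have a non-resonant chain of connectedness. Then it is $r$-controllable for every $r\in[0,(k+1)/2]$.
\end{thm}

\begin{remark}
The hypotheses of \cite[Theorem 2]{source} imply those of Theorem \ref{thm:weak} for all $\delta$ outside a countable set. Indeed, they give Assumption \ref{ass} and weak coupling for every $\delta$. In a strongly non-degenerate chain, the gap of each pair $(p,q)$ occurs nowhere else in the spectrum, and $\langle\phi_p,B\phi_q\rangle$ and $\langle\phi_p,C\phi_q\rangle$ are not both zero. Hence $g_{pq}$ vanishes for at most one $\delta\ne0$. We do not need the other hypotheses of \cite{source}, namely simple spectrum, $k\ge1$, and items 3 and 5 of Assumption 1 there.
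\end{remark}

\begin{thm}\label{thm:bounded}
Let \eqref{eq:main} satisfy Assumption \ref{ass}, with $G$ bounded on $\cH$. Suppose that it is $0$-controllable, which is the case if it has a non-resonant chain of connectedness.
\begin{enumerate}
\item The system is $r$-controllable for every $r\in[0,r^*)$ and for $r=1$.
\item If $G$ is also bounded on $X_{k/2}$ for some $k\ge0$, the system is $r$-controllable for every $r\in[0,k/2+1]$.
\end{enumerate}
\end{thm}

The last statement is optimal in its class.

\begin{thm}\label{thm:sharp}
For every $k>0$ there are $A$ and $B$ with the following properties, where $C=0$. The operator $B$ is bounded on $\cH$ and on $X_{k/2}$, and the hypotheses of Theorems \ref{thm:weak} and \ref{thm:bounded} hold for every $\delta\ne0$. For every piecewise constant $u:[0,T]\to\mathbf R$ that is not almost everywhere zero,
\[
\Upsilon^u_T\phi_1\notin X_r\quad\text{for all } r>k/2+1 .
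\]
In particular, this system is $r$-controllable if and only if $r\le k/2+1$.
\end{thm}

\subsection{Content of the paper}

Section \ref{sec:prelim} describes the closure of the set of propagators in $X_r$ and proves a tracking result by random products. Section \ref{sec:proofs} checks the hypotheses of that result, first for weakly coupled systems (Theorem \ref{thm:weak}) and then for bounded potentials (Theorem \ref{thm:bounded}). It ends with the proof of Theorem \ref{thm:sharp}. Section \ref{sec:examples} applies the theorems to \eqref{eq:schrod}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PRELIMINARY RESULTS}\label{sec:prelim}

In this section $r$ is an admissible exponent.

\subsection{The closure of the set of propagators}

Let $\mathcal B(X_r)$ be the algebra of bounded operators on $X_r$. Let $\cG_r$ be the closure of the set of propagators in $\mathcal B(X_r)$ for the strong operator topology.

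\begin{lemma}\label{lem:semigroup}
The set $\cG_r$ is stable under products. It contains $e^{-\ii tH_0}$ and $e^{-\ii tH_1}$ for all $t\in\mathbf R$.
\end{lemma}

\begin{proof}
Multiplication is separately continuous for the strong topology, so the closure of a semigroup is a semigroup.

The embedding $X_1\subset\cH$ is compact, so $H_1$ has an orthonormal basis of eigenvectors. By recurrence on finite dimensional tori and a diagonal argument, there are times $t_n\to+\infty$ such that $e^{-\ii t_n\mu}\to1$ for each eigenvalue $\mu$ of $H_1$. By dominated convergence, $e^{-\ii(t+t_n)H_1}\to e^{-\ii tH_1}$ strongly on $Y_r=X_r$. The same argument applies to $H_0$.
\end{proof}

In particular, $\cG_r$ contains the \emph{pulses}
\[
U_h=e^{\ii hH_0}e^{-\ii hH_1}
\]
and their inverses. For $\phi\in X_1$ we have
\begin{equation}\label{eq:derivative}
h^{-1}(U_h-1)\phi\to G\phi\quad\text{in }\cH\text{ as }h\to0 .
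\end{equation}

We let $SU(n)$ and $\mathfrak{su}(n)$ act on $\mathrm{span}(\phi_1,\dots,\phi_n)$, and extend their elements to the orthogonal complement by the identity and by zero respectively. Set
\[
\mathfrak s=\bigcup_n\mathfrak{su}(n),\qquad
\mathfrak g_r=\{K\in\mathcal B(X_r): e^{tK}\in\cG_r\text{ for all }t\ge0\}.
\]
By the Lie product formula, $\mathfrak g_r$ is a convex cone.

\begin{lemma}\label{lem:reduction}
If $\mathfrak s\subset\mathfrak g_r$, then \eqref{eq:main} is $r$-controllable.
\end{lemma}

\begin{proof}
We have $SU(n)\subset\cG_r$ for all $n$. Let $(\psi_j)_{j\le N}$ and $(\chi_j)_{j\le N}$ be as in the definition, and let $\pi_n$ be the projection onto $\mathrm{span}(\phi_1,\dots,\phi_n)$. The Gram matrices $a_n$ of $(\pi_n\psi_j)$ and $b_n$ of $(\pi_n\chi_j)$, computed in $\cH$, tend to the identity. For large $n$, the family
\[
(\chi_1^n,\dots,\chi_N^n)=(\pi_n\chi_1,\dots,\pi_n\chi_N)\,b_n^{-1/2}a_n^{1/2}
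\]
has Gram matrix $a_n$. If moreover $n>N$, some $R_n\in SU(n)$ maps each $\pi_n\psi_j$ to $\chi_j^n$. Then $R_n\psi_j=\chi_j^n+(1-\pi_n)\psi_j$ tends to $\chi_j$ in $X_r$.
\end{proof}

The next lemma allows us to pass to the limit in the generators with no bound on their norms. Its proof is the classical argument for flow-invariant sets, see \cite{Bre}.

\begin{lemma}\label{lem:invariance}
If $M\in\mathfrak s$ lies in the closure of $\mathfrak g_r$ for the weak operator topology of $\mathcal B(X_r)$, then $M\in\mathfrak g_r$.
\end{lemma}

\begin{proof}
Since $\mathfrak g_r$ is convex, $M$ lies in its strong closure. Fix $\Psi\in X_r^N$, $T>0$ and $\varepsilon>0$. Operators act on $X_r^N$ componentwise. Let $\mathcal O$ be the closure of $\cG_r\Psi$, which is invariant under $\cG_r$. As $M\in\mathfrak{su}(n)$ for some $n$, we can choose an equivalent norm $|\cdot|$ on $X_r^N$ for which all $e^{tM}$ are isometries.

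Given $\Theta\in\mathcal O$, choose $K\in\mathfrak g_r$ with $|(K-M)\Theta|<\varepsilon$. For all small $h>0$,
\begin{equation}\label{eq:step}
e^{hK}\Theta\in\mathcal O\quad\text{and}\quad|e^{hK}\Theta-e^{hM}\Theta|\le\varepsilon h .
\end{equation}
Order $[0,T]\times\mathcal O$ by declaring $(t,\Theta)\preceq(t',\Theta')$ if $t\le t'$ and
\[
|e^{-t'M}\Theta'-e^{-tM}\Theta|\le\varepsilon(t'-t).
\]
Along a chain, $e^{-tM}\Theta$ is a Lipschitz function of $t$. Since $\mathcal O$ is complete, every chain has an upper bound. By Zorn's lemma there is a maximal element $(t,\Theta)\succeq(0,\Psi)$, and \eqref{eq:step} forces $t=T$. So $e^{TM}\Psi$ is within $\varepsilon T$ of $\mathcal O$. As $\varepsilon$, $N$ and $\Psi$ are arbitrary, $e^{TM}\in\cG_r$.
\end{proof}

\subsection{Averaging along the free evolution}

A \emph{gap} is a difference of two eigenvalues of $H_0$, possibly equal. For a linear map $F:\cF\to\cH$ and a gap $\omega$, define on $\cF$
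\[
\cE_\omega(F)=\sum_\mu P_{\mu+\omega}FP_\mu ,
\]
where $\mu$ runs over the distinct eigenvalues. The terms have orthogonal ranges and $\mu\ge1$. Hence, for $F$ bounded on $\cH$,
\begin{equation}\label{eq:band}
\|\cE_\omega(F)\|_{\mathcal B(X_r)}\le(1+|\omega|)^r\|F\|_{\mathcal B(\cH)} .
\end{equation}

Let $\mathbf T$ be the closure of $\{(e^{\ii t\mu})_\mu:t\in\mathbf R\}$ in the countable product of unit circles. It is a compact abelian group. An element $\theta\in\mathbf T$ acts as $\sum_\mu\theta_\mu P_\mu$. This is an isometry of every $X_s$, and it belongs to $\cG_r$ by dominated convergence.

For a gap $\omega=\lambda-\mu$, the character $e_\omega(\theta)=\theta_\lambda\bar\theta_\mu$ extends $t\mapsto e^{\ii t\omega}$. So it depends only on $\omega$, and distinct gaps give characters that are orthogonal for the Haar measure.

Fix a gap $\omega>0$ and $z\in\mathbf C$ with $|z|\le1/2$. Let $\theta$ be a random element of $\mathbf T$ with density $1+z\bar e_\omega+\bar ze_\omega$ with respect to the Haar probability. We have $P_\lambda\theta F\theta^{-1}P_\mu=e_{\lambda-\mu}(\theta)P_\lambda FP_\mu$. Therefore, for bounded $F$,
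\begin{equation}\label{eq:mean}
\EE[\theta F\theta^{-1}]=\cM(F),\quad\text{where }\ \cM=\cE_0+z\,\cE_\omega+\bar z\,\cE_{-\omega}.
\end{equation}

\subsection{A tracking result}

\begin{lemma}\label{lem:random}
Let $(\Gamma_h)_{0<h\le1}$ be a family in $\cG_r$, and let $R_h=\theta\Gamma_h\theta^{-1}$ with $\theta$ as above. Let $(\Phi_t)_{t\ge0}$ be a semigroup of bounded operators on $X_r$. Assume that, for some $c\ge0$,
\begin{itemize}
\item[(a)] $\EE\|R_h\psi\|_r^2\le(1+ch)\|\psi\|_r^2$ for all $\psi\in X_r$ and all $h$.
\end{itemize}
Assume also that for each $\psi\in\cF$ the curve $y(s)=\Phi_s\psi$ satisfies, as $h\to0$ and uniformly for bounded $s$,
\begin{itemize}
\item[(b)] $\EE\|(R_h-1)y(s)\|_r^2=o(h)$,
\item[(c)] $\|\EE R_hy(s)-y(s+h)\|_r=o(h)$.
\end{itemize}
Then $\Phi_t\in\cG_r$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $t>0$, $h=t/n$, and let $R^{(1)},\dots,R^{(n)}$ be independent copies of $R_h$. Set $\Pi_j=R^{(n)}\cdots R^{(j+1)}$ and $\Pi_n=1$. If a random vector $\xi$ is independent of $R^{(j+1)},\dots,R^{(n)}$, then (a) gives
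\begin{equation}\label{eq:stability}
\EE\|\Pi_j\xi\|_r^2\le e^{ct}\,\EE\|\xi\|_r^2 .
\end{equation}
Let $\psi\in\cF$ and $y_j=y(jh)$. Put
\[
\xi_j=R^{(j)}y_{j-1}-\EE R_hy_{j-1},\qquad d_j=\EE R_hy_{j-1}-y_j .
\]
By telescoping,
\[
\Pi_0\psi-\Phi_t\psi=\sum_{j=1}^n\Pi_j\xi_j+\sum_{j=1}^n\Pi_jd_j .
\]
For $i<j$, neither $\Pi_i$ nor $\Pi_j\xi_j$ depends on $R^{(i)}$, while $\xi_i$ is a centered function of $R^{(i)}$. Integrating first in $R^{(i)}$ gives $\EE\langle\Pi_i\xi_i,\Pi_j\xi_j\rangle_r=0$. With \eqref{eq:stability} we obtain
\[
\big(\EE\|\Pi_0\psi-\Phi_t\psi\|_r^2\big)^{1/2}
\le e^{ct/2}\Big[\Big(\sum_j\EE\|\xi_j\|_r^2\Big)^{1/2}+\sum_j\|d_j\|_r\Big].
\]
Since $\EE\|\xi_j\|_r^2\le\EE\|(R_h-1)y_{j-1}\|_r^2$, the right-hand side tends to zero as $n\to\infty$, by (b) and (c).

By \eqref{eq:stability} and density, the left-hand side tends to zero for every $\psi\in X_r$. Summing over finitely many vectors, we find one realization of $\Pi_0$ that is close to $\Phi_t$ on all of them. Every realization belongs to $\cG_r$, which is closed.
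\end{proof}

Condition (b) asks only for an error $o(\sqrt h)$ in a step of size $h$, whereas the triangle inequality would require $o(h)$. Both gains of regularity below come from this.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{APPROXIMATE CONTROLLABILITY IN HIGHER NORMS}\label{sec:proofs}

\subsection{Energy estimates for weakly coupled systems}

Assume that \eqref{eq:main} is $k$-weakly coupled, and set
\[
\sigma=k/2,\qquad \rho=\sigma+1/2,\qquad Q=H_0^\sigma .
\]
By polarization, there is a bounded operator $D$ on $\cH$ such that
\begin{equation}\label{eq:D}
\langle Q^2\phi,W\phi'\rangle-\langle W\phi,Q^2\phi'\rangle=\langle Q\phi,DQ\phi'\rangle,\qquad\phi,\phi'\in\cF .
\end{equation}
For $\nu>0$ let
\[
J_\nu=\nu^2(Q^2+\nu^2)^{-1},\qquad I_\nu=1-J_\nu,\qquad L_\nu=\nu Q(Q^2+\nu^2)^{-1}.
\]
Then $\|L_\nu\|\le1/2$ and $\|QL_\nu\|\le\nu$. Comparing matrix entries with the help of \eqref{eq:D}, and using that $W$ is bounded from $X_1$ to $\cH$, we get
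\begin{equation}\label{eq:commJ}
[H_1,J_\nu]=[W,J_\nu]=L_\nu DL_\nu\quad\text{on }X_1 .
\end{equation}

\begin{lemma}\label{lem:domain}
The exponent $\sigma+1$ is admissible.
\end{lemma}

\begin{proof}
By the spectral theorem, there are positive constants $c_a$ and $c_a'$ such that, for all $f\in\cH$,
\begin{align}
\int_0^\infty\nu^{2a}\|I_\nu f\|^2\frac{\dd\nu}{\nu}&=c_a\|Q^af\|^2\qquad(0<a<2),\label{eq:sq1}\\
\int_0^\infty\nu^{2a}\|L_\nu f\|^2\frac{\dd\nu}{\nu}&=c_a'\|Q^af\|^2\qquad(0\le a<1).\label{eq:sq2}
\end{align}
Both sides may be infinite. Let $0<s\le\sigma$, $a=s/\sigma$ and $\psi\in X_1\cap X_{s+1/2}$. We claim that
\begin{equation}\label{eq:sq3}
\int_0^\infty\nu^{2a}\|L_\nu DL_\nu\psi\|^2\frac{\dd\nu}{\nu}<\infty .
\end{equation}
For $a<1$ this follows from \eqref{eq:sq2}. For $a=1$, only the range $\nu\ge1$ matters. Since $\nu L_\nu=Q-I_\nu Q$,
\[
\nu L_\nu DL_\nu\psi=L_\nu DQ\psi-L_\nu DI_\nu Q\psi .
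\]
The first term is square integrable for $\dd\nu/\nu$, by \eqref{eq:sq2} with exponent $0$. The second is square integrable on $[1,\infty)$, by \eqref{eq:sq1} applied to $Q\psi\in X_{1/2}$ with a small positive exponent. This proves \eqref{eq:sq3}.

For $f\in X_1$ we have $\|H_1f\|\lesssim\|H_0f\|\lesssim\|H_1f\|+\|f\|$. Apply this to $f=I_\nu\psi$, for which
\[
H_0f=I_\nu H_0\psi,\qquad H_1f=I_\nu H_1\psi-L_\nu DL_\nu\psi .
\]
By \eqref{eq:sq1} and \eqref{eq:sq3}, $H_0\psi\in X_s$ if and only if $H_1\psi\in X_s$.

Suppose now that $s+1/2$ is admissible. Then $Y_s=X_s$, and both $X_{s+1}$ and $Y_{s+1}$ are contained in $X_1\cap X_{s+1/2}$. The equivalence just proved shows that $s+1$ is admissible. Starting from $s=\min(\sigma,1/2)$, we reach $s=\sigma$ in finitely many steps.
\end{proof}

The next lemma shows that, between nearby energy levels, a pulse of length $h$ changes the product of $X_\rho$ by a relative amount $O(h)$.

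\begin{lemma}\label{lem:pulse}
Let $\phi$ and $\phi'$ be eigenvectors of $H_0$ of norm one in $\cH$, with eigenvalues $\lambda$ and $\mu$. Then, uniformly in $\phi$, $\phi'$ and $h>0$,
\begin{equation}\label{eq:energy}
\big|\langle U_h\phi,U_h\phi'\rangle_\rho-\langle\phi,\phi'\rangle_\rho\big|\lesssim h\,\lambda^\sigma(\lambda+\mu)^{\sigma+1}.
\end{equation}
Moreover, for each fixed $\psi\in\cF$,
\begin{equation}\label{eq:small}
\|(U_h-1)\psi\|_\rho^2=o(h)\quad\text{as }h\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Take $\nu=\lambda^\sigma$ and $\zeta(t)=(1-2J_\nu)e^{-\ii tH_1}\phi$. Then $\zeta(0)=0$ and, by \eqref{eq:commJ},
\[
\ii\zeta'(t)=H_1\zeta(t)+2L_\nu DL_\nu e^{-\ii tH_1}\phi .
\]
Since $\sigma$ is admissible, $\|(Q+\nu)e^{-\ii tH_1}f\|\lesssim\|(Q+\nu)f\|$, uniformly in $t$ and $\nu$. Also $\|(Q+\nu)L_\nu\|\le3\nu/2$. Duhamel's formula gives $\|(Q+\nu)\zeta(h)\|\lesssim h\nu$. Now
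\[
1-2J_\nu=(Q^2-\nu^2)(Q^2+\nu^2)^{-1}
\quad\text{and}\quad
|q-\nu|\le(q+\nu)\frac{|q^2-\nu^2|}{q^2+\nu^2}\quad(q>0).
\]
As $e^{\ii hH_0}$ commutes with $Q$, it follows that
\begin{equation}\label{eq:local}
\|(Q-\lambda^\sigma)U_h\phi\|\lesssim h\lambda^\sigma .
\end{equation}

Since $U_h$ is unitary on $\cH$, we have $\langle\phi,\phi'\rangle_\rho=\lambda^{2\rho}\langle U_h\phi,U_h\phi'\rangle$. So the left-hand side of \eqref{eq:energy} is at most
\[
\sum_j|\lambda_j^{2\sigma+1}-\lambda^{2\sigma+1}|\,|\langle\phi_j,U_h\phi\rangle|\,|\langle\phi_j,U_h\phi'\rangle| .
\]
The mean value theorem for $x\mapsto x^{2+1/\sigma}$ gives
\[
|\lambda_j^{2\sigma+1}-\lambda^{2\sigma+1}|\lesssim|\lambda_j^\sigma-\lambda^\sigma|\,(\lambda_j+\lambda)^{\sigma+1}.
\]
By the Cauchy--Schwarz inequality, the sum is bounded by a constant times
\[
\|(Q-\lambda^\sigma)U_h\phi\|\;\|(H_0+\lambda)^{\sigma+1}U_h\phi'\| .
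\]
The second factor is $\lesssim(\lambda+\mu)^{\sigma+1}$ by Lemma \ref{lem:domain}. With \eqref{eq:local}, this proves \eqref{eq:energy}.

Finally, let $\psi\in\cF\subset X_{\sigma+1}=Y_{\sigma+1}$. The curves $e^{-\ii hH_0}\psi$ and $e^{-\ii hH_1}\psi$ are Lipschitz in $X_\sigma$ and continuous in $X_{\sigma+1}$. Hence
\[
\|(U_h-1)\psi\|_\rho^2\le\|(U_h-1)\psi\|_\sigma\,\|(U_h-1)\psi\|_{\sigma+1}=O(h)\,o(1).\qedhere
\]
\end{proof}

\subsection{Simultaneous approximate controllability of weakly coupled systems}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
Let $0\le r\le\rho$. This exponent is admissible by Lemma \ref{lem:domain}. Let $(p,q)$ be an edge of the chain, oriented so that $\omega=\lambda_p-\lambda_q>0$, and let $|z|\le1/2$. Write $E_{pq}=\langle\phi_q,\cdot\rangle\phi_p$. By non-resonance, $\cM(G)=K_0+M_z$, where
\[
K_0=\cE_0(G),\qquad M_z=zg_{pq}E_{pq}-\overline{zg_{pq}}\,E_{qp}.
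\]
Let $\mathcal L$ be the sum of the eigenspaces of $H_0$ with eigenvalue at most $\lambda_p$. The skew-symmetric operator $K_0+M_z$ preserves $\mathcal L$ and each of the remaining eigenspaces. Exponentiating block by block, we obtain a group $\Phi_t=e^{t(K_0+M_z)}$ of bounded operators on $X_r$. We check the hypotheses of Lemma \ref{lem:random} with $\Gamma_h=U_h$.

\emph{Condition (a).} Let $\psi\in\cF$. Expand $\|U_h\theta^{-1}\psi\|_\rho^2$ over the eigenspaces and use the orthogonality of the characters. This gives
\[
\EE\|R_h\psi\|_\rho^2-\|\psi\|_\rho^2\le\sum_{\lambda-\mu\in\{0,\pm\omega\}}
\big|\langle U_hP_\lambda\psi,U_hP_\mu\psi\rangle_\rho-\langle P_\lambda\psi,P_\mu\psi\rangle_\rho\big| .
\]
In this sum, the ratios $\lambda/\mu$ and $\mu/\lambda$ are at most $1+\omega$. By \eqref{eq:energy}, each term is $\lesssim h\|P_\lambda\psi\|_\rho\|P_\mu\psi\|_\rho$, with a constant depending on $\omega$. The sum is therefore $\lesssim h\|\psi\|_\rho^2$. By density, (a) holds in $X_\rho$. Thus the linear map $\psi\mapsto R_h\psi$, from $X_s$ to the space of square integrable random vectors in $X_s$, has norm at most $(1+ch)^{1/2}$ for $s=\rho$. It has norm $1$ for $s=0$. By interpolation, (a) holds in $X_r$.

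\emph{Conditions (b) and (c).} For $\psi\in\cF$, the vectors $y(s)$ and $\theta^{-1}y(s)$ stay in a bounded subset of a finite sum $\mathcal L'$ of eigenspaces. So (b) follows from \eqref{eq:small}. By \eqref{eq:mean}, $\EE R_h-1=\cM(U_h-1)$. This operator maps $\mathcal L'$ into a finite dimensional subspace of $\cF$ that does not depend on $h$. By \eqref{eq:derivative}, $h^{-1}\cM(U_h-1)$ tends to $\cM(G)$ on $\mathcal L'$. This gives (c).

We conclude that $e^{t(K_0+M_z)}\in\cG_r$ for $t\ge0$. For $z=0$ this gives $e^{tK_0}\in\cG_r$. The operators $K_0$ and $H_0$ have a common orthonormal eigenbasis, so the recurrence argument of Lemma \ref{lem:semigroup} gives $e^{-tK_0}\in\cG_r$ as well. The product
\[
\big(e^{t(K_0+M_z)/n}e^{-tK_0/n}\big)^n
\]
is the identity on $\mathcal L^\perp$ and converges to $e^{tM_z}$ on $\mathcal L$. Hence
\begin{equation}\label{eq:edge}
wE_{pq}-\bar wE_{qp}\in\mathfrak g_r\qquad\text{for all }w\in\mathbf C\text{ and all edges }(p,q).
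\end{equation}

Given $n$, choose $n'$ such that $1,\dots,n$ are joined by paths of the chain within $\{1,\dots,n'\}$. The set $SU(n')\cap\cG_r$ is a closed subsemigroup of a compact Lie group, hence a Lie subgroup. Its Lie algebra contains the elements \eqref{eq:edge} with $p,q\le n'$. For distinct $p,q,l$,
\[
[wE_{pq}-\bar wE_{qp},\,E_{ql}-E_{lq}]=wE_{pl}-\bar wE_{lp}.
\]
Following simple paths, we see that this Lie algebra contains $wE_{pl}-\bar wE_{lp}$ for all distinct $p,l\le n$. These elements generate $\mathfrak{su}(n)$. So $\mathfrak s\subset\mathfrak g_r$, and Lemma \ref{lem:reduction} concludes the proof.
\end{proof}

\begin{remark}\label{rem:zero}
For $r=0$ this proof does not use weak coupling: (a) holds by unitarity, and (b) follows from \eqref{eq:derivative}. So under Assumption \ref{ass}, a non-resonant chain of connectedness implies $0$-controllability. This is the two-valued counterpart of the criterion of \cite{BCCS}, see also \cite{source,proj}.
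\end{remark}

\subsection{Commutators of pulses for bounded potentials}\label{sec:comm}

In this subsection and the next, $W$ is bounded on $\cH$, and no weak coupling is assumed. We consider an exponent $r>0$ such that
\begin{equation}\label{eq:hyp}
r\le1,\quad\text{or}\quad W:X_{r-\eta}\to X_{r-1}\text{ is bounded for some }\eta\in(0,1].
\end{equation}
Set $\tilde W=W+\|W\|$ and $\tilde H=H_0+\tilde W\ge1$.

\begin{lemma}\label{lem:powers}
Under \eqref{eq:hyp}, $r$ is admissible, and there is $\gamma\in(0,r]$ such that
\[
\|(\tilde H^r-H_0^r)\psi\|\lesssim\|\psi\|_{r-\gamma},\qquad\psi\in X_r .
\]
\end{lemma}

\begin{proof}
For $0<\alpha<1$, the resolvent formula for fractional powers gives
\begin{equation}\label{eq:frac}
\tilde H^\alpha-H_0^\alpha=\frac{\sin\pi\alpha}{\pi}\int_0^\infty x^\alpha(\tilde H+x)^{-1}\tilde W(H_0+x)^{-1}\dd x .
\end{equation}
The integral converges in $\mathcal B(\cH)$. This proves the lemma for $r<1$, with $\gamma=r$. For $r=1$ it is obvious.

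Let $r>1$, and write $r=n+\alpha$ with $n$ an integer and $0\le\alpha<1$. Interpolating between \eqref{eq:hyp} and boundedness on $\cH$, we find that
\begin{equation}\label{eq:Wscale}
\tilde W:X_{s+1-\eta}\to X_s\quad\text{is bounded for }0\le s\le r-1 .
\end{equation}
Suppose that $s\le r-1$ is admissible. By \eqref{eq:Wscale}, $X_{s+1}\subset Y_{s+1}$. Conversely, let $\psi\in Y_{s+1}\subset X_1$, so that $\tilde H\psi\in X_s$. If $\psi\in X_a$ with $1\le a<s+1$, then \eqref{eq:Wscale} and $H_0\psi=\tilde H\psi-\tilde W\psi$ give $\psi\in X_{\min(s+1,a+\eta)}$. After finitely many steps, $\psi\in X_{s+1}$. So $s+1$ is admissible. Starting from $s=\alpha$, we see that $r$ is admissible.

On $X_r$ we have
\[
\tilde H^r-H_0^r=\sum_{j=0}^{n-1}\tilde H^{\alpha+j}\,\tilde W\,H_0^{n-1-j}+(\tilde H^\alpha-H_0^\alpha)H_0^n .
\]
Applied to $\psi$, each term of the sum has norm $\lesssim\|\psi\|_{r-\eta}$, by \eqref{eq:Wscale} with $s=\alpha+j$. The last term vanishes if $\alpha=0$. Otherwise it has norm $\lesssim\|\psi\|_{r-\alpha}$, by \eqref{eq:frac}. We take $\gamma=\eta$ in the first case and $\gamma=\min(\eta,\alpha)$ in the second.
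\end{proof}

Let $G(t)=e^{\ii tH_0}Ge^{-\ii tH_0}$. A \emph{bracket of length $m$} is an operator
\begin{equation}\label{eq:bracket}
F=[G(t_m),[G(t_{m-1}),\dots,[G(t_2),G(t_1)]\dots]],\qquad t_1,\dots,t_m\in\mathbf R .
\end{equation}
It is bounded and skew-adjoint on $\cH$, but it need not preserve $X_r$. The next lemma approximates $F$ by group commutators. Their estimate in $X_r$ loses a power of the pulse length, and the point is that this power does not depend on $m$.

\begin{lemma}\label{lem:comm}
Assume \eqref{eq:hyp} and let $\kappa=r/\gamma$. For every bracket $F$ of length $m$, there are unitary operators $\Lambda_\tau\in\cG_r$, $0<\tau\le1$, such that
\[
\|\Lambda_\tau-1\|_{\mathcal B(\cH)}\lesssim\tau^m,\qquad
\|\Lambda_\tau-1\|_{\mathcal B(X_r)}\lesssim\tau^{m-\kappa},
\]
and $\tau^{-m}(\Lambda_\tau-1)\to F$ strongly on $\cH$ as $\tau\to0$.
\end{lemma}

\begin{proof}
By Duhamel's formula, $\|U_\tau^{\pm1}-1\|_{\mathcal B(\cH)}\le\tau\|W\|$. The operator $\tilde H^r$ commutes with $e^{-\ii tH_1}$, so
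\[
[H_0^r,e^{-\ii tH_1}]=[H_0^r-\tilde H^r,e^{-\ii tH_1}]\quad\text{on }X_r.
\]
By Lemma \ref{lem:powers} and the admissibility of $r-\gamma$, we get $\|[H_0^r,U_\tau^{\pm1}]\psi\|\lesssim\|\psi\|_{r-\gamma}$, uniformly in $\tau$. Distinguishing the cases $\lambda^\gamma\ge1/\tau$ and $\lambda^\gamma<1/\tau$, we see that $\lambda^{r-\gamma}\le\tau\lambda^r+\tau^{1-\kappa}$. Therefore
\[
\|(U_\tau^{\pm1}-1)\psi\|_r\lesssim\tau\|\psi\|_r+\|\psi\|_{r-\gamma}\lesssim\tau\,|\psi|_\tau,
\quad\text{where }\ |\psi|_\tau=\|\psi\|_r+\tau^{-\kappa}\|\psi\| .
\]
With the bound on $\cH$, this shows that $U_\tau^{\pm1}-1$ has operator norm $O(\tau)$ for the norm $|\cdot|_\tau$. The free evolution preserves this norm. So the same bounds hold for $U^{(j)}=e^{\ii t_jH_0}U_\tau e^{-\ii t_jH_0}$ and its inverse. By \eqref{eq:derivative} and density, $\tau^{-1}(U^{(j)}-1)\to G(t_j)$ strongly on $\cH$.

Define
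\[
\Lambda^{(1)}=U^{(1)},\qquad
\Lambda^{(j+1)}=U^{(j+1)}\Lambda^{(j)}\big(U^{(j+1)}\big)^{-1}\big(\Lambda^{(j)}\big)^{-1}.
\]
These operators belong to $\cG_r$ by Lemma \ref{lem:semigroup}. We use the identity
\[
aba^{-1}b^{-1}-1=[a-1,b-1]\,a^{-1}b^{-1},
\]
and, for the inverse, the same identity with $a$ and $b$ exchanged. By induction, $(\Lambda^{(j)})^{\pm1}-1$ has operator norm $O(\tau^j)$, both on $\cH$ and for $|\cdot|_\tau$. Multiplication is strongly continuous on bounded sets, so the same induction gives $\tau^{-m}(\Lambda^{(m)}-1)\to F$ strongly on $\cH$. Take $\Lambda_\tau=\Lambda^{(m)}$. The bound in $\mathcal B(X_r)$ follows from $\|\psi\|_r\le|\psi|_\tau\le2\tau^{-\kappa}\|\psi\|_r$.
\end{proof}

Let $\mathfrak a_m$ be the real linear span of the brackets of length at least $m$.

\begin{proposition}\label{prop:brackets}
Assume \eqref{eq:hyp} and let $m>2\kappa$. For every $F\in\mathfrak a_m$ and every gap $\omega>0$, the operators $\cE_0(F)$ and $\cE_\omega(F)+\cE_{-\omega}(F)$ belong to $\mathfrak g_r$.
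\end{proposition}

\begin{proof}
Let first $F$ be a bracket of length $l\ge m$, and let $|z|\le1/2$. By \eqref{eq:band}, $K=\cM(F)$ is bounded on $X_r$. We apply Lemma \ref{lem:random} with $\Phi_t=e^{tK}$ and $\Gamma_h=\Lambda_\tau$, where $h=\tau^l$.

By Lemma \ref{lem:comm}, for every realization of $\theta$,
\begin{equation}\label{eq:noise}
\|R_h-1\|_{\mathcal B(X_r)}^2\lesssim h^{2-2\kappa/l}=o(h).
\end{equation}
This gives (b). Next, $\EE R_h=1+hK_h$, where $K_h=\cM(h^{-1}(\Gamma_h-1))$. By \eqref{eq:band} and the estimate of Lemma \ref{lem:comm} on $\cH$, the operators $K_h$ are uniformly bounded on $X_r$. Then (a) follows from \eqref{eq:noise} and
\[
\EE\|R_h\psi\|_r^2=\|\psi\|_r^2+2h\,\Re\langle\psi,K_h\psi\rangle_r+\EE\|(R_h-1)\psi\|_r^2 .
\]
Finally, $K_h\psi\to K\psi$ in $X_r$ for $\psi\in\cF$, because only finitely many matrix entries are involved. By the uniform bound, $K_h\to K$ uniformly on compact subsets of $X_r$. Since
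\[
\EE R_hy(s)-y(s+h)=h(K_h-K)y(s)+O(h^2),
\]
condition (c) holds. Thus $\cM(F)\in\mathfrak g_r$.

We have $l>2\kappa\ge2$, and exchanging $t_1$ and $t_2$ in \eqref{eq:bracket} shows that $-F$ is also a bracket of length $l$. As $\mathfrak g_r$ is a convex cone, it contains the linear space $\cM(\mathfrak a_m)$. Combining the cases $z=0$ and $z=1/2$ gives the result.
\end{proof}

\subsection{From the Hilbert norm to higher norms}

It remains to show that long brackets provide enough directions. This is the only step that uses $0$-controllability. Recall that the ultraweak topology of $\mathcal B(\cH)$ is defined by the functionals $F\mapsto\sum_j\langle f_j,Ff_j'\rangle$ with $\sum_j\|f_j\|\|f_j'\|<\infty$. Multiplication is separately continuous for it.

\begin{lemma}\label{lem:dense}
If \eqref{eq:main} is $0$-controllable and $G$ is bounded, then for every $m\ge1$ the ultraweak closure $\mathfrak b_m$ of $\mathfrak a_m$ contains $\mathfrak s$.
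\end{lemma}

\begin{proof}
The space $\mathfrak b_m$ consists of skew-adjoint operators. It is invariant under conjugation by $e^{\ii tH_0}$, and
\[
[G(t),\mathfrak b_m]\subset\mathfrak b_{m+1}\subset\mathfrak b_m .
\]
Since $\frac{\dd}{\dd t}U_t=G(t)U_t$ strongly, we have the Dyson expansion
\[
U_tFU_t^{-1}=F+\sum_{n\ge1}\int_{0\le s_1\le\dots\le s_n\le t}[G(s_n),\dots,[G(s_1),F]\dots]\,\dd s .
\]
It is a norm convergent series of strong integrals. If $F\in\mathfrak b_m$, every ultraweakly continuous real functional that vanishes on $\mathfrak b_m$ vanishes on each term. By the Hahn--Banach theorem, $U_tFU_t^{-1}\in\mathfrak b_m$. So $\mathfrak b_m$ is invariant under conjugation by the propagators.

Every unitary operator $R$ is the strong limit of a sequence of propagators $\Upsilon_n$. Then $\Upsilon_nF\Upsilon_n^{-1}$ is bounded and tends strongly, hence ultraweakly, to $RFR^{-1}$. So $\mathfrak b_m$ is invariant under all unitary conjugations.

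We claim that $\mathfrak s\subset\mathfrak b_m$ as soon as $\mathfrak b_m$ contains a non-scalar operator $F$. Choose a unit vector $f$ that is not an eigenvector of $F$, and let $R=1-2\langle f,\cdot\rangle f$. The operator
\[
RFR^{-1}-F=[R-1,F]R^{-1}\in\mathfrak b_m
\]
is nonzero and has finite rank. Its trace is zero, by cyclicity. So it is unitarily conjugate to an element of $\mathfrak{su}(n)$ for every large $n$. Then $\mathfrak b_m\cap\mathfrak{su}(n)$ is a nonzero subspace that is invariant under conjugation by $SU(n)$. It equals $\mathfrak{su}(n)$, because this Lie algebra is simple. The claim follows.

The operator $G\in\mathfrak b_1$ is not scalar, since otherwise the line $\mathbf C\phi_1$ would be invariant under all propagators. So $\mathfrak s\subset\mathfrak b_1$. Only scalar operators commute with all of $\mathfrak s$, so there is $M\in\mathfrak s$ with $[G,M]\ne0$. This commutator has finite rank and is therefore not scalar. If $\mathfrak s\subset\mathfrak b_m$, it belongs to $\mathfrak b_{m+1}$, and the claim gives $\mathfrak s\subset\mathfrak b_{m+1}$.
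\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
A non-resonant chain gives $0$-controllability by Remark \ref{rem:zero}.

We check that every exponent $r>1$ in the statement satisfies \eqref{eq:hyp}. In case 2), $W$ is bounded on $X_{r-1}$ by interpolation, and we take $\eta=1$. In case 1), choose an admissible $s>r$. Then $W=H_1-H_0$ is bounded from $X_s$ to $X_{s-1}$, and it is bounded on $\cH$. Let $\beta=(r-1)/(s-1)\in(0,1)$. By interpolation, $W$ is bounded from $X_{\beta s}$ to $X_{r-1}$. Since $\beta s=r-(1-\beta)$, we take $\eta=1-\beta$.

Now let $r>0$ satisfy \eqref{eq:hyp}, let $m>2\kappa$, and let $M\in\mathfrak s$. There is a finite set $\Sigma=-\Sigma$ of gaps such that $M=\cE_\Sigma(M)$, where $\cE_\Sigma=\sum_{\omega\in\Sigma}\cE_\omega$. By Proposition \ref{prop:brackets}, $\cE_\Sigma(\mathfrak a_m)\subset\mathfrak g_r$.

For $\chi,\psi\in X_r$ and $F\in\mathcal B(\cH)$ we have
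\[
\langle\chi,\cE_\omega(F)\psi\rangle_r=\sum_\mu\langle H_0^{2r}P_{\mu+\omega}\chi,FP_\mu\psi\rangle,
\]
and
\[
\sum_\mu\|H_0^{2r}P_{\mu+\omega}\chi\|\,\|P_\mu\psi\|\le(1+|\omega|)^r\|\chi\|_r\|\psi\|_r .
\]
So $\cE_\Sigma$ is continuous from the ultraweak topology of $\mathcal B(\cH)$ to the weak operator topology of $\mathcal B(X_r)$. By Lemma \ref{lem:dense}, $M=\cE_\Sigma(M)$ lies in the weak operator closure of $\mathfrak g_r$. Lemma \ref{lem:invariance} gives $M\in\mathfrak g_r$, and Lemma \ref{lem:reduction} concludes the proof.
\end{proof}

\subsection{Optimality of the exponent $k/2+1$}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\sigma=k/2$. Choose inductively numbers $\lambda_j\in(\sqrt j,\sqrt{j+1})$ that are linearly independent over $\mathbf Q$, and let $A\phi_j=-\ii\lambda_j\phi_j$. Set
\[
w_j=\frac{\lambda_j^{-\sigma}}{\sqrt j\,\log(j+1)},\qquad w=\sum_jw_j\phi_j\in X_\sigma,\qquad B=-\ii\langle w,\cdot\rangle w .
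\]
The operator $B$ is bounded on $\cH$ and on $X_\sigma$, so the system is $k$-weakly coupled. All entries of $B$ are nonzero, and distinct pairs of levels have distinct positive gaps. The pairs $(j,j+1)$ therefore form a non-resonant chain of connectedness, which is even strongly non-degenerate in the sense of \cite{source}.

Extend $u$ by zero outside $[0,T]$, and let $a_1,\dots,a_p\ne0$ be its jumps, at the times $t_1<\dots<t_p$. Let $\psi(t)=\Upsilon^u_t\phi_1$ and $f(t)=\langle w,\psi(t)\rangle$. The curve $\psi$ is bounded in $X_1$ on $[0,T]$, so $f$ is Lipschitz. As $u=0$ before $t_1$, we have $|f(t_1)|=w_1>0$. For $j\ge2$, Duhamel's formula and an integration by parts give
\[
e^{\ii\lambda_jT}\langle\phi_j,\psi(T)\rangle=-\ii w_j\int_0^Tu(t)f(t)e^{\ii\lambda_jt}\dd t=\frac{w_j}{\lambda_j}\,x_j,
\]
where
\[
x_j=\sum_{l=1}^pa_lf(t_l)e^{\ii\lambda_jt_l}+\int_0^Tu(t)f'(t)e^{\ii\lambda_jt}\dd t .
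\]
The last integral tends to zero as $j\to\infty$, by the Riemann--Lebesgue lemma. For $t\ne0$, comparison with an integral gives $\sum_{j\le n}e^{\ii t\sqrt j}=O(\sqrt n)$. Since $\lambda_j-\sqrt j\to0$, it follows that
\begin{equation}\label{eq:cesaro}
\lim_{n\to\infty}\frac1n\sum_{j=2}^n|x_j|^2=\sum_{l=1}^p|a_lf(t_l)|^2>0 .
\end{equation}
Suppose that $\psi(T)\in X_{\sigma+1+\varepsilon}$ for some $\varepsilon>0$. Then
\[
\sum_{j\ge2}\frac{\lambda_j^{2\varepsilon}|x_j|^2}{j\log^2(j+1)}<\infty,
\qquad\text{so}\qquad\sum_{j\ge2}\frac{|x_j|^2}{j}<\infty .
\]
By Kronecker's lemma the limit in \eqref{eq:cesaro} is zero, a contradiction.

For $r>\sigma+1$, the only states of $X_r$ that can be reached from $\phi_1$ are thus multiples of $\phi_1$. For $r\le\sigma+1$, the system is $r$-controllable by Theorem \ref{thm:bounded}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
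\section{EXAMPLES}\label{sec:examples}

\subsection{Bounded coupling potentials}

Consider \eqref{eq:schrod} on a closed Riemannian manifold, or on a smooth bounded connected domain of $\mathbf R^d$ with Dirichlet conditions. Let $V\ge1$, $W_1$ and $W_2$ be real, bounded and measurable. Assumption \ref{ass} holds with $W=\delta W_1+\delta^2W_2$. The space $X_1$ is $H^2(\Omega)$ in the first case and $H^2(\Omega)\cap H^1_0(\Omega)$ in the second. For such potentials, the result of \cite[Section IV-A]{source} is in the $L^2$ norm.

\begin{proposition}
Suppose that \eqref{eq:schrod} is simultaneously approximately controllable in $L^2$ with controls in $\{0,\delta\}$, for instance that it has a non-resonant chain of connectedness. Then it is simultaneously approximately controllable in $X_1$ for the $H^2$ norm, with controls in $\{0,\delta\}$. If $V,W_1,W_2\in C^\infty(\overline\Omega)$, the same holds in $X_{s/2}$ for the $H^s$ norm
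\begin{enumerate}
\item for every $s\ge0$, on a closed manifold;
\item for every $s\in(5/2,9/2)$, on a domain.
\end{enumerate}
\end{proposition}

\begin{proof}
The first statement is Theorem \ref{thm:bounded} with $r=1$. Suppose that the potentials are smooth. On a closed manifold, $X_\sigma=H^{2\sigma}$ for all $\sigma$, and $W$ is bounded on these spaces. On a domain, for $1/4<\sigma<5/4$, the space $X_\sigma$ consists of the functions of $H^{2\sigma}$ with zero trace \cite{Fuj}, so $W$ is bounded on it. By elliptic regularity, the norm of $X_{\sigma+1}$ is equivalent to that of $H^{2\sigma+2}$. In both cases we apply part 2) of Theorem \ref{thm:bounded}.
\end{proof}

\begin{remark}
On a domain with smooth potentials, suppose that the normal derivative $\partial_nW$ does not vanish identically on $\partial\Omega$. On the boundary we have $\Delta(W\phi_1)=2\,\partial_nW\,\partial_n\phi_1$, which is not identically zero by Hopf's lemma. So $W\phi_1\notin X_\sigma$ for $\sigma>5/4$, and $r^*=9/4$. Thus $H^{9/2}$ is the regularity threshold of the dynamics. On the other hand, by \eqref{eq:D}, weak coupling of order $k$ forces $W\phi_1\in X_{k/2}$, hence $k\le5/2$. For these systems \cite[Theorem 2]{source} is limited to $H^s$ with $s<5/2$.
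\end{remark}

\begin{remark}
Theorem \ref{thm:bounded} also applies to fully resonant spectra. Let $W=\delta\langle w,\cdot\rangle w$ with $\|w\|=1$. By \cite[Theorem 1 and Corollary 1]{Lon}, the system is $0$-controllable if and only if $w$ is a cyclic vector for $H_0$. If $w\in X_\sigma$, cyclicity is therefore equivalent to $(\sigma+1)$-controllability.
\end{remark}

\subsection{Perturbation of the harmonic oscillator}

On $L^2(\mathbf R^d)$, let $H_0=-\Delta+|x|^2+V$, with $V\ge0$ bounded and measurable. Then $X_1=\{\psi\in H^2:|x|^2\psi\in L^2\}$. Let $W_1$ and $W_2$ be real and globally Lipschitz. They may be unbounded, as is the dipolar potential $W_1(x)=x_1$.

\begin{proposition}
If this system has a non-resonant chain of connectedness, then it is simultaneously approximately controllable in $X_1$ with controls in $\{0,\delta\}$.
\end{proposition}

\begin{proof}
Since $|W(x)|\lesssim1+|x|$, the operator $W$ is bounded from $X_{1/2}$ to $L^2$. Assumption \ref{ass} follows from the Kato--Rellich theorem. Let $W^{(n)}=\max(-n,\min(W,n))$. For $\phi\in\cF$, an integration by parts gives
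\[
|\Im\langle H_0\phi,W^{(n)}\phi\rangle|
=\Big|\Im\int\overline{\nabla\phi}\cdot\nabla W^{(n)}\,\phi\Big|
\le\|\nabla W\|_{L^\infty}\|\phi\|_{1/2}^2 .
\]
Letting $n\to\infty$, we see that the system is $1$-weakly coupled. Theorem \ref{thm:weak} applies with $k=1$ and $r=1$.
\end{proof}

For $k=1$, the range $r<k/2$ does not include the energy space $X_{1/2}$. Here we reach the domain of the Hamiltonian.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSIONS AND FUTURE WORKS}

\subsection{Conclusions}

The exponent $k/2$ is not a barrier for two-valued controls. With a non-resonant chain of connectedness, weak coupling of order $k$ gives simultaneous approximate controllability up to the exponent $(k+1)/2$, included. For bounded potentials, controllability in the Hilbert norm is equivalent to controllability at any exponent below the regularity threshold. If the potentials are also bounded on $X_{k/2}$, the equivalence extends to $k/2+1$, which is optimal in that class.

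\subsection{Future Works}

For unbounded potentials, the best exponent in Theorem \ref{thm:weak} lies between $(k+1)/2$ and $k/2+1$, and we have not determined it. For a general bounded potential, we do not know whether $r^*$ is attained whenever it is admissible. Finally, our proofs rely on recurrence and on closure arguments, and they give no bound on the control time or on the number of switchings.

\begin{thebibliography}{99}

\bibitem{source} N.~Boussa\"id, M.~Caponigro, and T.~Chambrion, ``Approximate controllability of the Schr\"odinger equation with a polarizability term in higher Sobolev norms,'' arXiv:1406.3846, 2014.

\bibitem{Ner} V.~Nersesyan, ``Global approximate controllability for Schr\"odinger equation in higher Sobolev norms and applications,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~27, 2010.

\bibitem{Mor} M.~Morancey, ``Explicit approximate controllability of the Schr\"odinger equation with a polarizability term,'' \emph{Math. Control Signals Systems}, vol.~25, 2013.

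\bibitem{MN} M.~Morancey and V.~Nersesyan, ``Global exact controllability of 1D Schr\"odinger equations with a polarizability term,'' \emph{C. R. Math.}, vol.~352, pp.~425--429, 2014.

\bibitem{CMSB} T.~Chambrion, P.~Mason, M.~Sigalotti, and U.~Boscain, ``Controllability of the discrete-spectrum Schr\"odinger equation driven by an external field,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~26, 2009.

\bibitem{BCCS} U.~Boscain, M.~Caponigro, T.~Chambrion, and M.~Sigalotti, ``A weak spectral condition for the controllability of the bilinear Schr\"odinger equation with application to the control of a rotating planar molecule,'' \emph{Comm. Math. Phys.}, vol.~311, pp.~423--455, 2012.

\bibitem{weak} N.~Boussa\"id, M.~Caponigro, and T.~Chambrion, ``Weakly coupled systems in quantum control,'' \emph{IEEE Trans. Automat. Control}, vol.~58, 2013.

\bibitem{BCS} U.~Boscain, M.~Caponigro, and M.~Sigalotti, ``Multi-input Schr\"odinger equation: controllability, tracking, and application to the quantum angular momentum,'' \emph{J. Differential Equations}, vol.~256, 2014.

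\bibitem{regular} N.~Boussa\"id, M.~Caponigro, and T.~Chambrion, ``Regular propagators of bilinear quantum systems,'' \emph{J. Funct. Anal.}, vol.~278, 108412, 2020; arXiv:1406.7847.

\bibitem{proj} N.~Boussa\"id, M.~Caponigro, and T.~Chambrion, ``On the controllability in projections for linear quantum systems,'' arXiv:2404.08290, 2024.

\bibitem{Lon} D.~Lonigro, ``Rank-one quantum control in infinite dimensions with application to closed waveguides,'' arXiv:2612.48969.

\bibitem{Cam} E.~Campbell, ``Random compiler for fast Hamiltonian simulation,'' \emph{Phys. Rev. Lett.}, vol.~123, 070503, 2019.

\bibitem{CHKT} C.-F.~Chen, H.-Y.~Huang, R.~Kueng, and J.~A.~Tropp, ``Concentration for random product formulas,'' \emph{PRX Quantum}, vol.~2, 040305, 2021.

\bibitem{DN} C.~M.~Dawson and M.~A.~Nielsen, ``The Solovay--Kitaev algorithm,'' \emph{Quantum Inf. Comput.}, vol.~6, 2006.

\bibitem{Bre} H.~Brezis, ``On a characterization of flow-invariant sets,'' \emph{Comm. Pure Appl. Math.}, vol.~23, 1970.

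\bibitem{Fuj} D.~Fujiwara, ``Concrete characterization of the domains of fractional powers of some elliptic differential operators of the second order,'' \emph{Proc. Japan Acad.}, vol.~43, 1967.

\end{thebibliography}

\end{document}
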